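# Universal Minimax Ensemble Estimation of Density Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes error, the Hellinger distance and the other bounded $f$-divergences are all expectations of a function $g$ of the posterior class probability. Optimal estimators have been designed for one functional at a time, usually for smooth densities that stay away from zero. We construct a single estimator, built from basis functions that do not depend on $g$, which attains the minimax exponent for every continuous non-affine $g$. The posterior is assumed Hölder smooth of any order $s>0$ and may reach $0$ and $1$. The distribution of the $d$-dimensional features is arbitrary. No exponent can exceed $\min\{1/2,2s/d\}$. For every regular rate below this ceiling we characterize the functionals that can be estimated at that rate, and our estimator attains it with no logarithmic loss. This gives the exact minimax rates for the Bayes error, the Hellinger distance and the Jensen–Shannon divergence for all $s$ and $d$.

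## I. Introduction

Measures of separation between two classes are used to select features, to bound classification performance and to compare data sources. Most of them have the form $G=\mathbb E[g(\eta(X))]$, where $\eta$ is the posterior probability of class 1. For smooth $g$ and smooth densities bounded away from zero, the optimal rates are classical [3], [4]. Ensemble and weighted nearest neighbor methods reach the parametric rate under related conditions [5], [6]. Holzmann and Meister [7] recently reached it for the Kullback–Leibler divergence with smoothness $s>d/2$ imposed only on the density ratio. However, the functions $g$ of greatest interest are not smooth. The Bayes error has a corner at $1/2$, and the Hellinger distance is singular at $0$ and $1$.

Non-smooth functionals are treated by polynomial approximation [8]–[11], and for continuous data this has been done case by case. Lepski, Nemirovski and Spokoiny [8] found the rate for the $L_1$ norm of a Hölder signal up to a logarithmic factor. Sharp rates are known for $L_r$ norms over Besov balls [12] and for entropy over Lipschitz balls with $s\le2$ [13]. Estimators that serve many functionals at once are known for discrete distributions [14], [15].

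Wisler, Moon and Berisha [1] identified specificity and slow convergence as the two weaknesses of direct estimators. They proposed to estimate one set of data-driven basis functions, the $k$-NN error rates, and to combine them linearly into whichever functional is wanted. Their parametric rate covers fixed finite combinations of the basis. For a general continuous $g$, the companion paper [2] proves consistency without a rate. This leaves two questions. How fast can a given functional be estimated, and can one basis achieve that speed for all of them?

We answer both. With $N$ instances, the difficulty of $g$ is the error of its best approximation by polynomials of degree $\log N$ on certain short windows. Theorem 1 bounds the risk of one estimator in terms of this error, and Theorem 2 gives the converse. Theorem 3 concludes that tailoring an estimator to $g$ brings no gain in the exponent, and no gain in the rate below the ceiling $\min\{1/2,2s/d\}$.

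Several ingredients are borrowed. Local polynomial approximation and moment matching come from [8]–[14]. The truncated products in (7) are Smolyak's construction [16], and related truncations appear in [17], [18]. The correction in (8) is the usual first-order one, with independent folds as in [19]. The main new tool is a packing inequality (Lemma 2). It holds for every design and every noise level, and it lets us treat all $s>0$ without losing a logarithm.

## II. Data-Driven Basis Functions

We observe $N$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. Let $\mu$ be the law of $X$ and $\eta(x)=P[Y=1\mid X=x]$. Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$. The class $\mathcal P$ contains every distribution for which $\eta:[0,1]^d\to[0,1]$ satisfies
$$|\partial^a\eta(x)-\partial^a\eta(x')|\le L|x-x'|^{s-\ell},\qquad |a|=\ell .$$
Nothing is assumed about $\mu$. For $g\in C[0,1]$, define
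$$G=\int g(\eta)\,d\mu,\qquad R_N(g)=\inf_{\tilde G}\sup_{\mathcal P}\mathbb E|\tilde G-G|,$$
where the infimum is over all estimators. Constants $C,c>0$ depend only on $s,d,L$ unless stated otherwise. We write $\Lambda=\log N$ and take $N$ sufficiently large.

Let $v(t)=t(1-t)$ and $p=2+d/s$. For $m\ge2$ and $t\in[0,1]$, define
$$\tau_m=m^{-1/(p-1)},\qquad \rho_m(t)=\Big(\frac{v(t)+\tau_m}{m}\Big)^{1/p},\qquad I_m(t)=[t-\rho_m(t),\,t+\rho_m(t)]\cap[0,1].$$
The window $I_m(t)$ describes how well $m$ instances locate a posterior value near $t$. Since $\rho_m^p=(v+\tau_m)\tau_m^{p-1}$, we have
$$\tau_m\le\rho_m\le\min\{v+\tau_m,\,(2/m)^{1/p}\},\qquad|\rho_m'|\le\tfrac12,\qquad\rho_{2m}\le2^{-1/p}\rho_m. \tag{1}$$
Let $E_D(g;I)$ be the error of best uniform approximation of $g$ on $I$ by polynomials of degree at most $D$. The quantity that governs the problem is
$$\Psi_m(g)=\sup_{t\in[0,1]}E_{D_m}\big(g;I_m(t)\big),\qquad D_m=\lceil\log m\rceil, \tag{2}$$
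with the convention $\Psi_1(g)=\|g\|_\infty$.

Let $P_{m,t}$ be the de la Vallée Poussin mean of the Chebyshev series of $g$ on $I_m(t)$. It is linear in $g$, has degree at most $2D_m$, and is within $4\Psi_m$ of $g$ on $I_m(t)$ [20]. Set $P_{1,t}=0$.

Suppose that preliminary estimates $t_m=t_m(x)$ of $\eta(x)$ are available at the *levels* $m=2,4,8,\dots$. Write
$$Q_m(u)=P_{m,t_m}(u)-P_{m/2,t_{m/2}}(u)=\sum_{k=0}^{2D_m}a_{m,k}\,(u-t_m)^k .$$
The sum of the $Q_m(\eta)$ telescopes to an approximation of $g(\eta)$. The powers $(\eta-t_m)^k$ are our basis functions, and $g$ enters only through the weights $a_{m,k}$.

V. A. Markov's inequality [20] implies $\|Q^{(k)}\|_\infty\le D^{2k}\|Q\|_\infty/k!$ on $[-1,1]$ for a polynomial $Q$ of degree $D$. The window $I_m(t_m)$ has length at least $\rho=\rho_m(t_m)$. Hence, if $|Q_m|\le\psi_m$ on this window,
$$|a_{m,k}|\le\psi_m\,\frac{(8D_m^2/\rho)^k}{(k!)^2}. \tag{3}$$

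Finally, let $\mathcal Q$ be the space of polynomials on $\mathbb R^d$ of degree at most $\ell$, and let $q=\dim\mathcal Q$. The Taylor polynomial of $\eta$ at $x$ lies in a fixed bounded subset of $\mathcal Q$. Its error at $x'$ is at most $L'|x'-x|^s$, for a constant $L'$. Every finite family $\mathcal F\subset\mathcal Q$ contains at most $q$ members $\phi_i$ such that
$$|\phi|\le\textstyle\sum_i|\phi_i|\quad\text{for all }\phi\in\mathcal F. \tag{4}$$
Indeed, choose from $\mathcal F$ a basis of its span with the largest absolute determinant, and apply Cramer's rule. Such a basis is called a barycentric spanner [21].

## III. Ensemble Estimation of the Basis

Let $m_*$ be the largest power of two not exceeding $N/\Lambda$. We use the levels $m=2,4,\dots,m_*$ and divide the data into thirds.

- The first third is used to bound the label noise.
- The second is split into $B$ *pilot groups* and $B$ *working groups*, where $B=2\lceil20\Lambda\rceil$. Each group has $n\asymp m_*$ instances.
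- The last third consists of test instances.

**Lemma 1.** *For each level $m$, the first third of the data yields a function $V_m:[0,1]^d\to[\tau_m,2]$ with the following property. With probability at least $1-N^{-3}$, we have $V_m\ge v(\eta)+\tau_m$ everywhere and*
$$\mu\{V_m>33q\,(v(\eta)+\tau_m)\}\le Cm/m_* .$$

*Proof of Lemma 1.* Write $\tau=\tau_m\ge1/N$. By Taylor expansion there are a partition of the cube into at most $C\tau^{-d/s}$ cells and a uniformly bounded set $\mathcal N\subset\mathcal Q$ with $|\mathcal N|\le N^C$, neither depending on $\eta$, such that on each cell $A$ some $\phi_A\in\mathcal N$ satisfies $\eta\le\phi_A\le\eta+\tau$.

For $\phi,\phi'\in\mathcal N$, let $S=\{x\in A:\phi>16(\phi'+\tau)\}$. Write $\hat{\mathbb E}$ for the empirical mean and put $\delta=C\Lambda/N$. By Bernstein's inequality, with probability at least $1-N^{-3}/2$, all the functions $f=1_S(\phi-\tau)_+$ and $f=1_SY$ satisfy
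$$\hat{\mathbb E}f\le2\mathbb Ef+\delta,\qquad \mathbb Ef\le2\hat{\mathbb E}f+\delta .$$
Accept $\phi$ on $A$ if $\phi\ge0$ on $A$ and, for every $\phi'$,
$$\hat{\mathbb E}[1_S(\phi-\tau)_+]\le4\hat{\mathbb E}[1_SY]+3\delta .$$
Let $\bar\eta$ be the maximum of the accepted polynomials, or $1$ if there are none. On the event above $\phi_A$ is accepted, so $\bar\eta\ge\eta$.

If $\phi$ is accepted, the choice $\phi'=\phi_A$ gives $\mathbb E[1_S(\phi-\tau)_+]\le16\,\mathbb E[1_S\eta]+15\delta$. On this $S$ we have $\phi-\tau>16\eta+15\tau$, so $\mu(S)\le\delta/\tau$. Applying (4) to the accepted polynomials shows that $\bar\eta\le16q(\eta+2\tau)$ on $A$, outside a set of mass at most $q\delta/\tau$. The total exceptional mass is at most $C\delta\tau^{-(p-1)}\le Cm/m_*$.

Exchanging the labels gives a corresponding bound $\bar\eta'$ for $1-\eta$. Since $v(\eta)\le\min\{\eta,1-\eta\}\le2v(\eta)$, we may take $V_m=\tau+\min\{\bar\eta,\bar\eta',1\}$. ∎

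Fix a level and write $V=V_m$. Put $W=2q$ and $r_b=(b/(L'W))^{1/s}$. For one group $(X_l,Y_l)_{l\le n}$, a point $x$ and a bias threshold $b>0$, solve
$$\begin{aligned}\sigma(x,b)^2=\min_w\ &\textstyle\sum_l w_l^2\,V(X_l)\\ \text{subject to }\ &\textstyle\sum_l w_l\phi(X_l)=\phi(x)\quad\text{for all }\phi\in\mathcal Q,\\ &\textstyle\sum_l|w_l|\le W,\qquad w_l=0\ \text{ if }|X_l-x|>r_b .\end{aligned} \tag{5}$$
Set $\sigma=\infty$ if (5) is infeasible. Otherwise let $Z(x,b)=\sum_l w_lY_l$. Given the features, and on the event of Lemma 1, $Z(x,b)$ estimates $\eta(x)$ with bias at most $b$ and variance at most $\sigma(x,b)^2$.

Let $\gamma=(p-2)/(12p^3)$. A level is *high* if $m>N^{1-\gamma}$ and *low* otherwise. Define
$$(\varepsilon_m,J)=\begin{cases}(\varepsilon,\ \lceil4\gamma\log_2N\rceil)&\text{at high levels,}\\(\Lambda^{-7},\ 0)&\text{at low levels,}\end{cases}$$
where $\varepsilon=\varepsilon(s,d,L)$ is a small constant. Let $b=b(x)$ be the largest element of $2^{\mathbb Z}$ not exceeding $\varepsilon_m(V(x)/m)^{1/p}$. A group is *good* at $x$ if
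$$\sigma(x,2^{-j}b)\le2^{(p-1)j}\,b,\qquad0\le j\le J. \tag{6}$$

The pilot $t=t_m(x)$ is a median of $Z(x,b)$ over the first $B/2$ good pilot groups, clipped to $[0,1]$. The level *passes* at $x$ if at least half the groups of each kind are good and $V(x)\le66q\,(v(t)+\tau_m)$. It is *active* if it and all lower levels pass.

At an active level, number the good working groups $i=1,2,\dots$. There are at least $2D_m$ of them. For a test instance $(x,y)$ we estimate $(\eta(x)-t)^k$ by a statistic $U_{m,k}$, with $U_{m,0}=1$.

At a high level, let $\Delta_{i,0}=Z_i(x,b)-t$, and let $\Delta_{i,j}=Z_i(x,2^{-j}b)-Z_i(x,2^{1-j}b)$ for $1\le j\le J$. Set
$$U_{m,k}=\sum_{j_1+\dots+j_k\le J}\ \prod_{i=1}^k\Delta_{i,j_i}. \tag{7}$$
In each product, only a few factors can use the small and noisy neighborhoods.

At a low level, let $b_i=2^{-j}b$ for the largest integer $j\le\log_2N$ with $\sigma_i(x,2^{-j}b)\le b$. Put $z_i=Z_i(x,b_i)-t$ and
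$$U_{m,k}=\prod_{i=1}^kz_i+\sum_{i=1}^k(y-t-z_i)\prod_{i'\le k,\ i'\ne i}z_{i'}. \tag{8}$$

Let $F_m(x,y)=\sum_ka_{m,k}U_{m,k}$ if level $m$ is active at $x$, and $F_m=0$ otherwise. The estimator $\hat G$ is the average of $\sum_mF_m$ over the test instances, clipped to $[\min g,\max g]$. Before clipping it equals $\int g\,d\hat\nu$ for one signed measure $\hat\nu$ that does not depend on $g$. Write $\hat R_N(g)=\sup_{\mathcal P}\mathbb E|\hat G-G|$.

**Theorem 1.** *For every $0<\kappa<\min\{1,2s/d\}$ there is $C=C(s,d,L,\kappa)$ such that, for every $g\in C[0,1]$,*
$$\hat R_N(g)\le C\sum_{m=1,2,4,\dots,m_*}\Psi_m(g)\left[\Big(\frac m{m_*}\Big)^{\kappa}+\frac{m^{1/p}\log^2(2m)}{\sqrt N}\right]. \tag{9}$$

**Proof.** We first show that (5) has a small value at most points, whatever $\mu$ is.

**Lemma 2.** *Fix a measurable $V:[0,1]^d\to[1/N,2]$, and let $X\sim\mu$ be independent of a group of $n\le N$ instances. Put $\tilde\sigma=\min\{\sigma,\sqrt V\}$.*

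*(a) If $A$ has diameter at most $r_b$, then $\mathbb E[1_A(X)\,\tilde\sigma(X,b)^2/V(X)]\le C\Lambda/n$.*

*(b) For $T\ge1$, let $\beta_T(x)$ be the largest $b\in2^{\mathbb Z}$ with $\tilde\sigma(x,b)>Tb$. Then*
$$\mathbb E\big[\beta_T(X)^p/V(X)\big]\le C/(T^2n).$$

*Proof of Lemma 2.* Take any points $x_0,\dots,x_n$, and compute $\tilde\sigma_l$ and $\beta_l$ at $x_l$ from the other $n$ points. By exchangeability it suffices to bound the corresponding sums over $l$ by $C\Lambda$ and $C/T^2$.

Let $V_l=V(x_l)$ and $\lambda=\sum_l\delta_{x_l}/V_l$. Write $\mathbb B(x,r)$ for a closed ball. Feasible weights sum to one, so the Cauchy–Schwarz inequality gives
$$\lambda\big(\mathbb B(x_l,r_b)\big)\ge\tilde\sigma_l(b)^{-2}. \tag{10}$$
When $\tilde\sigma_l^2=V_l$, this follows instead from the atom at $x_l$. In particular $1/(2N)\le\tilde\sigma_l\le\sqrt2$, so $\beta_l$ exists and is at most $2$.

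Suppose that $\tilde\sigma_l(b)>u$. Consider the weights on the other points in $\mathbb B(x_l,r_b)$ that satisfy $\sum|w|\le W$ and $\sum w^2V\le u^2$. They form a compact convex set containing $0$, and none of them reproduces $\mathcal Q$ at $x_l$. By separation, some $\phi_l\in\mathcal Q$ has $\phi_l(x_l)=1$ and $\sum_{l'} w_{l'}\phi_l(x_{l'})<1$ for all these weights.

Let $S$ be the set of those other points at which $|\phi_l|\ge1/W$, and let $\lambda_S=\sum_{l'\in S}1/V_{l'}$. If $S$ is nonempty, the weights $W\operatorname{sign}\phi_l(x_{l'})/(V_{l'}\lambda_S)$ on $S$ have $\sum|w|=W$ and $\sum w\phi_l\ge1$. They must therefore violate the quadratic constraint, which means $\lambda_S<W^2/u^2$. Adding $1/V_l<u^{-2}$ gives
$$\lambda\{x\in\mathbb B(x_l,r_b):|\phi_l(x)|\ge1/W\}\le(W^2+1)/u^2. \tag{11}$$

Let $A$ have diameter at most $r_b$. Apply (4) to the polynomials $\phi_l$ with $x_l\in A$ and $\tilde\sigma_l(b)>u$. At each such $x_l$, one of the selected polynomials has modulus at least $1/q$. Thus $q$ sets of the form (11) cover these points, and
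$$\sum_{l:\ x_l\in A,\ \tilde\sigma_l(b)>u}\frac1{V_l}\le\frac C{u^2}. \tag{12}$$
Summing over the $O(\Lambda)$ dyadic ranges $u<\tilde\sigma_l\le2u$ proves (a).

For (b), tile space by cubes of diameter $r_b$, for each $b\in2^{\mathbb Z}$. Call a tile of scale $b$ *occupied* if it contains a point with $\beta_l=b$, and choose one such point in it. By (12) with $u=Tb$,
$$\sum_l\frac{\beta_l^p}{V_l}\le\frac C{T^2}\sum_{\text{occupied tiles}}b^{d/s}. \tag{13}$$
It remains to bound the last sum, which runs over all scales.

At a chosen point, $\phi_l(x_l)=1$. By equivalence of norms on $\mathcal Q$, the gradient of $\phi_l$ on $\mathbb B(x_l,r_b)$ is at most $C/r_b$ times the maximum of $|\phi_l|$ there. So $|\phi_l|\ge1/2$ on some ball $H\subset\mathbb B(x_l,r_b)$ of radius $cr_b$. By (11), $\lambda(H)\le C(Tb)^{-2}$. Let $H^\circ$ be the concentric ball of half the radius.

On the other hand, a chosen point $x_{l'}$ of scale $b'$ has $\tilde\sigma_{l'}(2b')\le2Tb'$. By (10),
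$$\lambda\big(\mathbb B(x_{l'},r_{2b'})\big)\ge(2Tb')^{-2}.$$
Suppose that $b'/b$ is below a sufficiently small constant and that the half-size ball belonging to $x_{l'}$ meets $H^\circ$. Then $\mathbb B(x_{l'},r_{2b'})\subset H$, and the two bounds on $\lambda$ contradict each other.

Intersecting balls $H^\circ$ therefore have comparable scales. At any one scale they have bounded overlap, so the whole family has bounded overlap. The balls lie in a fixed bounded set and have volume $cb^{d/s}$. Hence the last sum in (13) is at most $C$. ∎

*Step 1: Exceptional events.* Condition on the first third of the data, and assume that the conclusion of Lemma 1 holds at every level. For a good group, Chebyshev's inequality gives $P[|Z(x,b)-\eta(x)|>4b]\le1/9$. By Hoeffding's inequality, the pilot satisfies
$$|t_m(x)-\eta(x)|\le4b \tag{14}$$
except with probability $N^{-6}$.

For the analysis we add (14) to the conditions for passing. By a union bound over levels and test instances, the excluded events have probability $O(N^{-2})$ in total. Because of the clipping they contribute at most $C\Psi_1N^{-2}$. It now suffices to study the modified estimator without clipping.

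Since $V\ge\tau_m$, we have $b^2/V\le\varepsilon_m^2\tau_m$. At a high level $2^{2(p-1)J}\tau_m\to0$, because $\gamma(8(p-1)^2+1)<1$. Therefore, at every level,
$$2^{(p-1)J}\,b<\sqrt{V(x)}. \tag{15}$$
At a passing level, with $\rho=\rho_m(t)$, we have $V(x)\le66q\,m\rho^p$. With (1) this gives
$$b\le C\varepsilon_m\rho,\qquad\sqrt{V(x)}\le Cm^{1/p}\rho, \tag{16}$$
where $C$ does not depend on $\varepsilon$. For small $\varepsilon$, relations (1), (14) and (16) show that the windows $I_m(t_m)$ of the active levels are nested and contain $\eta(x)$. So (3) holds with $\psi_m=4(\Psi_m+\Psi_{m/2})$.

*Step 2: Approximation error.* Let $X\sim\mu$ be independent of the groups. If (6) fails for some $j$, then (15) gives $\beta_T(X)\ge2^{-j}b$ with $T=2^{pj}$. Also $b^p/V\ge(\varepsilon_m/2)^p/m$. By Lemma 2(b) and Markov's inequality, a given group fails to be good with probability at most
$$\sum_{j\ge0}\frac{C\,2^{pj}\,m}{2^{2pj}\,\varepsilon_m^p\,n}\le\frac{Cm}{\varepsilon_m^p\,m_*}.$$
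Another application of Markov's inequality gives the same bound for the failure of more than half the groups of either kind.

Suppose that $V\le33q(v(\eta)+\tau_m)$ and that (14) holds. Then (1) gives $|v(t)-v(\eta)|\le4b\le(v(\eta)+\tau_m)/2$, so the condition on $V$ in the definition of passing is met. By Lemma 1, level $m$ therefore fails at $X$ with probability at most $C\varepsilon_m^{-p}m/m_*$. This is at most $C(m/m_*)^\kappa$. At low levels the powers of $\Lambda$ are absorbed because $m/m_*\le2\Lambda N^{-\gamma}$.

Let $m(x)$ be the last active level, or $1$ if there is none. The sum of $Q_m(\eta(x))$ over the active levels is within $4\Psi_{m(x)}$ of $g(\eta(x))$. If $m(x)<m_*$, then level $2m(x)$ has failed. Hence the approximation error is at most
$$4\,\mathbb E\Psi_{m(X)}\le C\sum_m\Psi_m\,(m/m_*)^\kappa. \tag{17}$$

*Step 3: Fluctuations.* Let $\mathcal G$ be generated by all the data except the working labels and the test instances. The pilots, the weights and the active levels are $\mathcal G$-measurable. Let $\|\cdot\|$ be the $L^2$ norm given $\mathcal G$ and $x$. Put $\bar F_m(x)=F_m(x,\eta(x))$, which is the mean of $F_m$ over $y$.

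**Lemma 3.** *Suppose that, wherever level $m$ is active,*
$$\|F_m\|\le H_0,\qquad\Big\|\frac{\partial\bar F_m}{\partial Z_i(x,b')}\Big\|\le\frac{H_1}{\sqrt{V(x)}}\quad\text{for all }i,b',$$
*where $H_0,H_1$ are deterministic. Then the test average of $F_m$ differs from its conditional mean given $\mathcal G$ by at most $C(H_0+\Lambda^{5/2}H_1)/\sqrt N$ in mean absolute value.*

*Proof of Lemma 3.* The test average differs from $\int\bar F_m\,d\mu$ by at most $CH_0/\sqrt N$ in $L^2$. This integral is affine in each working label. It involves $O(\Lambda)$ dyadic thresholds $b'$, all in $[N^{-3},1]$. By (15), it uses $Z_i(x,b')$ only on the set $\mathcal X_{i,b'}$ where $\sigma_i(x,b')=\tilde\sigma_i(x,b')$.

The Efron–Stein, Minkowski and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\Big[\int\bar F_m\,d\mu\ \Big|\ \mathcal G\Big]\le C\Lambda H_1^2\sum_{i,b'}\ \sum_{l\in\text{group }i}V(X_l)\Big(\int_{\mathcal X_{i,b'}}\frac{|w_l(x,b')|}{\sqrt{V(x)}}\,d\mu\Big)^2 .$$
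Tile space by cubes $A$ of diameter $r_{b'}$. Each $w_l(\cdot,b')$ is supported on $O(1)$ tiles, so the inner sum over $l$ is at most
$$C\sum_A\mu(A)\int_A\frac{\tilde\sigma_i(x,b')^2}{V(x)}\,d\mu .$$
By Lemma 2(a), this has expectation at most $C\Lambda^2/N$. There are $O(\Lambda^2)$ pairs $(i,b')$, which proves the lemma. ∎

*Step 4: High levels.* By (3), (16) and $\sum_ky^k/(k!)^2\le e^{2\sqrt y}$, we can fix $\varepsilon$ so small that
$$\sum_k|a_{m,k}|(18b)^k\le\psi_m\exp(C\sqrt\varepsilon\,D_m)\le\psi_mN^\gamma. \tag{18}$$

Let $\delta_{i,j}$ be the conditional mean of $\Delta_{i,j}$ for $j\le J$. Put $\delta_{i,J+1}=\eta(x)-\mathbb E[Z_i(x,2^{-J}b)\mid\mathcal G]$. Then $\sum_{j\le J+1}\delta_{i,j}=\eta-t$ and $|\delta_{i,j}|\le5\cdot2^{-j}b$. The groups are independent, so expanding $(\eta-t)^k=\prod_i\sum_j\delta_{i,j}$ gives
$$\big|\mathbb E[U_{m,k}\mid\mathcal G]-(\eta-t)^k\big|\le(5b)^k\sum_{j_1+\dots+j_k>J}2^{-(j_1+\dots+j_k)}\le2^{-J/2}(18b)^k .$$
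By (18), the conditional mean of $F_m$ is within $\psi_mN^{-\gamma}$ of $Q_m(\eta(x))$.

Next, (6) gives $\|\Delta_{i,j}\|\le6\cdot2^{(p-1)j}b$. Hence $\|U_{m,k}\|\le2^{pJ}(12b)^k$. For $i\le k$, the derivative of $U_{m,k}$ in $Z_i(x,2^{-j}b)$ is the sum of the products of the other $k-1$ factors whose indices total $J-j$. Its norm is at most $2^{pJ}(12b)^{k-1}$.

Since $\sqrt V/b\le CN^{1/p}$, Lemma 3 applies with $H_0=H_1=C\psi_mN^{(4p+1)\gamma+1/p}$. Our choice of $\gamma$ satisfies $(4p+3)\gamma\le1/2-1/p$, so the fluctuation is also at most $C\psi_mN^{-\gamma}$. As $N^{-\gamma}\le m/m_*$, a high level contributes at most $C\psi_m\,m/m_*$.

*Step 5: Low levels.* Here $D_m^2b/\rho\le1$ by (16). By (3), each series over $k$ below is therefore bounded by a constant times the bound on its first term.

The conditional mean of $z_i$ is within $b_i$ of $\eta-t$. The conditional mean of (8) is the first-order Taylor expansion of the product function about these means, evaluated at $(\eta-t,\dots,\eta-t)$. It equals $(\eta-t)^k$ for $k\le1$. For $k\ge2$ the error is at most $k^2(5b)^{k-2}\max_ib_i^2$. Hence the conditional bias of $F_m$ is at most
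$$C\psi_mD_m^4\max_i\frac{b_i^2}{\rho^2}\le C\psi_m\sum_{i\text{ good}}\Big(\frac{b_i}b\Big)^2 .$$

Fix a working group. If it is good and $b_i>2^{-j}b$ for some $j\le\log_2N$, then $\beta_T(X)\ge2^{-j}b$ with $T=2^j$. By Lemma 2(b), this has probability at most $\min\{1,\,C2^{jd/s}\varepsilon_m^{-p}m/m_*\}$. Put $\theta=\min\{1,2s/d\}$ and use $\min\{1,y\}\le y^\theta$. The expected bias is at most
$$C\psi_m\Lambda\Big[N^{-2}+\sum_{j=1}^{\lfloor\log_2N\rfloor}4^{-j}\Big(\frac{2^{jd/s}m}{\varepsilon_m^pm_*}\Big)^\theta\Big]\le\psi_m\Lambda^C\Big(\frac m{m_*}\Big)^\theta\le C\psi_m\Big(\frac m{m_*}\Big)^\kappa .$$

For the fluctuation, note that $\|z_i\|\le6b$ and $\|y-t-z_i\|\le3\sqrt V$. Thus
$$\|F_m\|\le C\psi_m\big(1+D_m^2\sqrt V/\rho\big)\le C\psi_mD_m^2m^{1/p}.$$
With $y$ replaced by $\eta$, the derivative of (8) in $z_i$ is
$$\sum_{i'\ne i}(\eta-t-z_{i'})\prod_{i''\ne i,i'}z_{i''}.$$
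It vanishes for $k=1$, and its norm is at most $k(6b)^{k-1}$ otherwise. So the derivatives of $\bar F_m$ have norm at most $C\psi_mD_m^4b/\rho^2$. By (16) we may take $H_1=C\psi_m\Lambda^{-3}m^{1/p}$. Lemma 3 then bounds the fluctuation by $C\psi_mD_m^2m^{1/p}/\sqrt N$.

Adding (17) to the contributions of Steps 4 and 5 proves (9). ∎

## IV. Optimality of the Ensemble

The next theorem applies to all estimators, including those designed for one particular $g$. The exponent $2s/d$ in part (b) is familiar from variance estimation [22], [23]. We prove that part because we need it for every continuous $g$.

**Theorem 2.** *Let $g\in C[0,1]$.*

*(a) If $m\ge C$ and $N\le cm\log m$, then $R_N(g)\ge\Psi_m(g)-\|g\|_\infty/m$.*

*(b) If $g$ is not affine and $\delta>0$, then $R_N(g)\ge c'(N^{-1/2}+N^{-2s(1+\delta)/d})$ for large $N$, where $c'>0$ may depend on $g$ and $\delta$.*

**Proof.** We use two standard facts. First, by the Hahn–Banach theorem there are probability measures $\Pi_0,\Pi_1$ on $I$ with equal moments up to order $D$ and
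$$\int g\,d(\Pi_1-\Pi_0)=2E_D(g;I).$$
Second, suppose that two priors on $\mathcal P$ give means of $G$ that differ by $2\Gamma$, and data distributions at total variation distance $\mathrm{TV}$. We may assume that $|\tilde G|\le\|g\|_\infty$, and comparing its two means gives
$$R_N(g)\ge\Gamma-\|g\|_\infty\mathrm{TV}. \tag{19}$$

(a) Fix $t$, and write $I=I_m(t)$, $\rho=\rho_m(t)$ and $D=D_m$. Divide the unit cube into $K=\lfloor c\rho^{-1/s}\rfloor^d$ equal cubes. By (1), $K\le m$. Let $\mu$ be uniform on the union of the concentric cubes of half the side.

Let $\chi_j$, with values in $[0,1]$, be a rescaled smooth bump that is supported inside cube $j$ and equals one on the smaller cube. Set
$$\eta=t+\sum_j(\theta_j-t)\chi_j,\qquad\theta_j\in I .$$
For small $c$ these distributions lie in $\mathcal P$, and $G=K^{-1}\sum_jg(\theta_j)$. Drawing the $\theta_j$ independently from $\Pi_0$ or from $\Pi_1$ gives $\Gamma=E_D(g;I)$.

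The midpoint $t'$ of $I$ satisfies $v(t')\ge c(v(t)+\tau_m)$. Condition on the features, and suppose that cube $j$ contains $n_j$ of them. Relative to Bernoulli$(t')$ labels, the likelihood in this cube is
$$\prod_l\big(1+(\theta_j-t')(Y_l-t')/v(t')\big).$$
The terms in the expansion of this product are orthogonal, and those of degree at most $D$ have the same mean under $\Pi_0$ and $\Pi_1$. So the squared total variation distance for the cube is at most
$$\sum_{k>D}\binom{n_j}k\big(\rho^2/v(t')\big)^k .$$
Since $\mathbb E\binom{n_j}k\le(N/K)^k/k!$, its expectation is at most $\sum_{k>D}z^k/k!$, where
$$z=\frac{N\rho^2}{Kv(t')}\le\frac{CN\rho^p}{v(t)+\tau_m}=\frac{CN}m\le e^{-6}D .$$
This series is at most $m^{-5}$. Summing over the cubes gives $\mathrm{TV}\le Km^{-5/2}\le1/m$. Apply (19) and take the supremum over $t$.

(b) Take two atoms whose posterior values are close but give different values of $g$. Perturbing their masses by $cN^{-1/2}$ gives the first term, by Le Cam's two-point method.

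For the second term, choose $\chi\in C_c^\infty(0,1)$ with $\int g\chi''\ne0$. For $u\in[0,1/2]$ and small $h$, put
$$\varphi_t(u)=\frac12\sum_\pm(1\pm u)\,g\Big(t\pm\frac h{1\pm u}\Big).$$
A change of variables and Taylor expansion of $\chi$ give
$$\int\chi(t)\varphi_t(u)\,dt=\int g\chi+\frac{h^2}{2(1-u^2)}\int g\chi''+O(h^3).$$
For any fixed $D$ there are $\Pi_0,\Pi_1$ on $[0,1/2]$ with equal moments up to order $D$ and different means of $1/(1-u^2)$. Hence, for each small $h$, some $t$ in the support of $\chi$ satisfies $|\int\varphi_t\,d(\Pi_1-\Pi_0)|\ge c'h^2$.

Take $K=\lceil N^{1+\delta}\rceil$ pairs of atoms on a grid, and let $h=cK^{-s/d}$. Give pair $j$ the masses $(1\pm u_j)/(2K)$ and the posteriors $t\pm h/(1\pm u_j)$, interpolated by bumps as in (a). Then $G=K^{-1}\sum_j\varphi_t(u_j)$. Draw the $u_j$ independently from $\Pi_0$ or from $\Pi_1$.

Each pair has mass $1/K$, and the law of an instance within a pair is affine in $u_j$. The two data distributions therefore agree unless some pair receives more than $D$ instances. Thus $\mathrm{TV}\le K(N/K)^{D+1}$, which is $o(h^2)$ for large enough $D$. Now apply (19). ∎

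The two theorems combine to give the main result. Put $\kappa_*=\min\{1/2,2s/d\}$.

**Theorem 3.** *The following hold for every $g\in C[0,1]$.*

*(a) Let $\psi$ be a positive function. Suppose that for large $m$ it is nonincreasing, and that $m^\kappa\psi(m)$ is nondecreasing for some $0<\kappa<\kappa_*$. Then these statements are equivalent:*

1. *$R_N(g)=O(\psi(N/\log N))$;*
2. *$\Psi_m(g)=O(\psi(m))$;*
3. *$\hat R_N(g)=O(\psi(N/\log N))$.*

*(b) If $g$ is not affine, then*
$$\liminf_{N\to\infty}\frac{-\log R_N(g)}{\log N}=\liminf_{N\to\infty}\frac{-\log\hat R_N(g)}{\log N}=\min\Big\{\frac12,\ \frac{2s}d,\ \liminf_{m\to\infty}\frac{-\log\Psi_m(g)}{\log m}\Big\}.$$

*(c) If $s>d/4$ and $\Psi_m(g)=O(m^{-\kappa})$ for some $\kappa>1/2$, then $\hat R_N(g)=O(N^{-1/2})$.*

**Proof.** (a) Statement 3 clearly implies 1. Statement 1 implies 2 by Theorem 2(a) with $N=\lfloor cm\log m\rfloor$, since then $N/\log N\asymp m$ and $1/m=O(\psi(m))$.

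Under statement 2, $\Psi_m=O(\psi(m_*)(m_*/m)^\kappa)$ uniformly for $m\le m_*$. Apply (9) with an exponent in $(\kappa,\kappa_*)$. Its first terms sum geometrically to $O(\psi(m_*))$. Its second terms sum to
$$O\big(\psi(m_*)\,\Lambda^3N^{\max\{\kappa,1/p\}-1/2}\big),$$
which is of smaller order. This is statement 3.

(b) If $\kappa>0$ is less than the minimum on the right, then (a) gives $\hat R_N=O((N/\log N)^{-\kappa})$. Conversely, suppose that $R_N=O(N^{-\kappa})$. Then $\kappa\le\kappa_*$ by Theorem 2(b), and $\Psi_m=O(m^{-\kappa})$ by Theorem 2(a).

(c) Apply (9) with an exponent strictly between $1/2$ and $\min\{\kappa,1,2s/d\}$, and use $1/p<1/2$. ∎

## V. Results for Common Functionals

For equal class priors, $g(t)=(\sqrt t-\sqrt{1-t})^2$ gives the squared Hellinger distance studied in [1]. In the same case, the Jensen–Shannon divergence is $\log2$ minus the conditional entropy $H(Y\mid X)$.

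**Corollary 1.** *For all $s>0$ and $d\ge1$, both $R_N(g)$ and $\hat R_N(g)$ have the following exact orders.*

| Functional | $g(t)$ | Minimax rate |
|---|---|---|
| Bayes error | $\min\{t,1-t\}$ | $\dfrac1{\log N}\Big(\dfrac{\log N}N\Big)^{s/(2s+d)}$ |
| Squared Hellinger distance | $(\sqrt t-\sqrt{1-t})^2$ | $\dfrac1{\log N}\Big(\dfrac{\log N}N\Big)^{s/(2s+2d)}$ |
| Conditional entropy | $-t\log t-(1-t)\log(1-t)$ | $\dfrac1{\log^2N}\Big(\dfrac{\log N}N\Big)^{s/(s+d)}+\dfrac1{\sqrt N}$ |

**Proof.** We use the classical estimates [10], [11], [20]
$$E_D(|t|;[-1,1])\asymp E_D(\sqrt t;[0,1])\asymp D^{-1},\qquad E_D(t\log t;[0,1])\asymp D^{-2}.$$
For the Bayes error, Jackson's theorem gives $E_D(g;I)\le C|I|/D$, and the window at $t=1/2$ gives a matching lower bound. So $\Psi_m\asymp m^{-1/p}/\log m$.

For the other two functions, symmetry lets us assume $t\le1/2$. If $t\ge C\tau_m$ with $C$ large, then $2\rho_m(t)/t\le e^{-2}$. The function $g$ is analytic and uniformly bounded on the disc of radius $t/2$ about $t$. Its Taylor polynomial of degree $D_m$ therefore has error $O(m^{-2})$ on $I_m(t)$.

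The remaining windows lie in $[0,C'\tau_m]$ and include $I_m(0)=[0,\tau_m]$. On them the two functions equal $1-2\sqrt t+O(\tau_m^{3/2})$ and $t-t\log t+O(\tau_m^2)$. Rescaling gives $\Psi_m\asymp\sqrt{\tau_m}/\log m$ and $\Psi_m\asymp\tau_m/\log^2m$ respectively.

The lower bounds now follow from Theorem 2, with $m=CN/\log N$ in part (a). The first two upper bounds follow from Theorem 3(a). For the third, use (9) with $s/(s+d)<\kappa<\min\{1,2s/d\}$, and note that $s/(s+d)>1/p$. ∎

Over $\mathcal P$, no finite amount of smoothness makes the Bayes error or the Hellinger distance estimable at the parametric rate. The conditional entropy is estimable at that rate exactly when $s\ge d$. The Bayes error rate is faster, by the factor $(\log N)^{d/(2s+d)}$, than the rate $(N\log N)^{-s/(2s+d)}$ suggested by the white noise results of [8] and [12].

The asymptotic $k$-NN error rates have polynomial $g$, so $\Psi_m=0$ for large $m$. The same estimator obtains them at the parametric rate whenever $s>d/4$, with no condition on $\mu$.

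## VI. Conclusion

We have shown that one set of data-driven basis functions attains the minimax exponent for every continuous non-affine functional of a Hölder posterior, under any feature distribution. Below the ceiling $\min\{1/2,2s/d\}$, the attainable regular rates are determined up to constants by the approximation error (2). When the ceiling $2s/d$ is the binding constraint, our results determine only the exponent. The estimator requires knowledge of $s$ and $L$, and we have not optimized its constants or studied it numerically.
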